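# Sharp Stepsize Thresholds for Proximal Gradient with Momentum and Parameter Restart in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The APG-restart algorithm of Zhou et al. (2020) minimizes the sum of a smooth nonconvex function and a convex function. Its guarantees hold for every restart schedule, but they require the relative gap between its two stepsizes to be at most the momentum weight $a_j=2/(j+3)$. We determine what happens beyond this window, for objectives with compact sublevel sets.

For the gap $a_j^\gamma$ with $1/2\le\gamma\le1$, we find the worst-case order of the squared gradient mapping at the query points for every prescribed restart schedule. Without restart it is $K^{1-2\gamma}$ for $\gamma>1/2$ and $1/\log K$ for $\gamma=1/2$. For these gaps, a Kurdyka-Łojasiewicz exponent $\theta\le1/2$ guarantees convergence of the iterates under all schedules, including no restart, if and only if $\gamma+\theta>1$. If the stepsizes may be chosen freely in the window, then widening it by a sufficiently large absolute constant admits cycles. Finally, with a fixed gap in $(0,1]$ and no restart, the algorithm takes time exponential in the inverse eigengap on a $2\times2$ eigenvector problem, while the Ghadimi–Lan method with the same parameters takes linear time.

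## 1 Introduction

Many learning problems combine a smooth nonconvex loss with a convex regularizer or constraint. Proximal gradient algorithms are the standard tool for such problems. In practice they are run with momentum, which is often restarted to limit oscillation.

Zhou et al. [2020] proposed APG-restart for this setting. It updates two sequences from a single gradient mapping, with stepsizes $\lambda$ and $\beta$. They obtain an $O(1/K)$ stationarity rate for any restart schedule, and variable convergence under the Kurdyka-Łojasiewicz (KŁ) property. These results assume
$$\beta\le\lambda\le(1+a_j)\beta,\qquad a_j=\frac2{j+3},\tag{1}$$
where $j$ counts the iterations since the last restart.

The window (1) is narrow. At $\lambda=\beta$ the algorithm is plain proximal gradient, whereas the classical accelerated choice is $\lambda=\beta/a_j$. This leaves three issues.

*(a)* It is unclear whether the window can be widened, and whether restart then affects the rate. *(b)* The KŁ property might preserve variable convergence even where the global rate deteriorates. *(c)* Sharing one gradient mapping saves a proximal step compared with the AG method of Ghadimi and Lan [2016], but this saving may have a price.

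### 1.1 Our Contributions

We use the stepsize $\beta=1/(8L)$ of Zhou et al., assume compact sublevel sets, and write $\lambda=(1+\delta_j)\beta$.

- For regular gaps (Definition 3) with $\delta_j\le\sqrt{a_j}$, we give upper and lower bounds on the global rate that match up to absolute constants for every prescribed schedule. Without restart, all regular gaps are covered (Theorem 1).
- For $\delta_j=a_j^\gamma$, $\gamma\in[1/2,1]$, and KŁ exponent $\theta\in(0,1/2]$, the iterates have finite length under every schedule if $\gamma+\theta>1$. Otherwise, the unrestarted iterates can accumulate on an entire circle (Theorem 2).
- Periodic restart can produce cycles for regular gaps that exceed a large multiple of $\sqrt{a_j}$, and for irregular gaps of size $O(a_j)$. Hence the width of (1) is optimal up to a constant factor (Theorem 3).
- At $\lambda=\beta/a_j$ without restart, the algorithm is the Auslender–Teboulle method. We show that its worst-case nonconvex rate on bounded domains has order $1/\log K$ (Theorem 4). We also separate unrestarted APG-restart from AG exponentially on an eigenvector problem (Theorem 5).

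### 1.2 Related Works

**Momentum and restart:** A window like (1) appears in [Ghadimi and Lan, 2016] for smooth problems. For composite problems on bounded domains, that paper proves an $O(1/K)$ rate with aggressive stepsizes and two proximal steps. The one-step update of [Auslender and Teboulle, 2006; Tseng, 2010] is accelerated for convex problems. With a constant gap, APG-restart is a proximal, weighted form of the Schedule-Free method [Defazio et al., 2024], whose smooth nonconvex rates are studied in [Chae and Kim, 2026]. Our lower bounds concern this family of updates. Other methods with one proximal step per iteration have polynomial complexity, e.g., [Liang et al., 2019].

**KŁ property and counterexamples:** Finite length under the KŁ property is classical for descent methods [Attouch and Bolte, 2009; Bolte et al., 2014]. Oracle lower bounds under related conditions are given in [Masiha et al., 2026]. Our spiral is inspired by the example in [Absil et al., 2005], although that example violates the KŁ inequality and ours satisfies it. Prescribing a cycle and then fitting an objective follows [Goujaud et al., 2023], and we use the interpolation construction of [Taylor et al., 2017]. Averaging the values of the regularizer inside a potential is a device from convex analyses such as [Fercoq and Richtárik, 2015].

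## 2 Preliminaries

We consider
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x).\tag{P}$$

**Assumption 1.** The function $f$ is $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz. The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex. All sublevel sets of $F$ are compact.

Thus $g$ may encode a constraint, and $\partial F=\nabla f+\partial g$. We start from $x_0\in\operatorname{dom}g$ and write $F^*=\min F$, $\Delta=F(x_0)-F^*$ and $\beta=1/(8L)$.

**Definition 1** (Gradient mapping). $G(x):=\beta^{-1}\big(x-\operatorname{prox}_{\beta g}(x-\beta\nabla f(x))\big)$.

The zeros of $G$ are the critical points of $F$. Replacing $\beta$ by any $\lambda\in[\beta,2\beta]$ changes $\|G\|$ by at most a factor of two.

**Definition 2** (KŁ exponent). $F$ has KŁ exponent $\theta\in(0,1)$ if for every $\bar F\in\mathbb R$ there are $C,\epsilon>0$ such that
$$F(x)-\bar F\le C\operatorname{dist}(0,\partial F(x))^{1/(1-\theta)}\quad\text{whenever }\bar F<F(x)<\bar F+\epsilon .$$

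By compactness, this is the usual local property with desingularizing function proportional to $t^\theta$. Exponent $\theta$ implies every smaller exponent.

## 3 APG-restart with a General Stepsize Gap

A restart schedule is a finite or infinite sequence $0=Q_0<Q_1<\cdots$. The schedule $\{0\}$ means no restart. The *age* of iteration $k$ is $j=j(k):=k-\max\{Q_t:Q_t\le k\}$.

**Algorithm 1** (APG-restart). For $k=0,1,\dots$, let $j=j(k)$ and $\lambda_j=(1+\delta_j)\beta$. Reset $y_k=x_k$ if $j=0$, and compute
$$\begin{aligned}
z_k&=(1-a_j)y_k+a_jx_k,\\
x_{k+1}&=\operatorname{prox}_{\lambda_jg}\big(x_k-\lambda_j\nabla f(z_k)\big),\\
y_{k+1}&=z_k+r_k,\qquad r_k:=(x_{k+1}-x_k)/(1+\delta_j).
\end{aligned}$$

Zhou et al. discard the last step of each period. We count only retained steps, so our period $q$ is their period $q+1$. Our $a_j$ is their $\alpha_{k+1}$.

Throughout, let
$$P_j=(j+2)(j+3),\qquad w_j=\frac{\delta_j}{1+\delta_j},\qquad W_j=P_jw_j .$$

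**Definition 3** (Gap sequences). A positive sequence $\delta$ is *averaging* if $W_j$ is nondecreasing. It is *regular* if $\delta_0\le1$, $\delta_j$ is nonincreasing, and $(j+3)\delta_j$ is nondecreasing.

Regular sequences are averaging, and $\delta_j=a_j^\gamma$ is regular for $0\le\gamma\le1$. The case $\gamma=1$ is the upper end of (1).

**The gap creates a lag:** For averaging gaps, $z_k$ is a convex combination of the points $x_i$ of the current period. The gradient is therefore evaluated behind the point at which the proximal step is taken. A restart removes this lag, and a wider gap lets it build up faster.

## 4 Convergence Analysis and Lower Bounds

All proofs are in the appendices. We begin with a potential that is nonincreasing at every iteration, including the restarts.

**Lemma 1** (Algorithm dynamic). *Let Assumption 1 hold and let $\delta$ be regular. Suppose that $\delta_j^2\le a_j$ for all $j$, or that there is no restart. Then there are $V_k\ge F^*$ and $B_k\ge0$, with $V_0=F(x_0)$, such that*
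$$V_{k+1}\le V_k-4L\|r_k\|^2-a_{j+1}B_k,\tag{2}$$
$$\|G(z_k)\|^2\le128L^2\|r_k\|^2+16LB_k.\tag{3}$$

Here $B_k$ is the error of linearizing $g$ across the lag. It enters (3) with full weight but is dissipated in (2) only with weight $a_{j+1}$. To express the resulting rate, define
$$c_j=\frac{a_{j+1}}{\delta_j},\qquad \omega_j=a_{j+1}+\min\{1,c_j^2\},\qquad T_K=\sum_{k<K}\omega_{j(k)} .$$

**Theorem 1** (Exact global rate). *Under the conditions of Lemma 1, for all $K\ge1$,*
$$\min_{k<K}\|G(z_k)\|^2\le\frac{208L\Delta}{T_K}.$$
*Conversely, fix any regular $\delta$, any schedule and any $K\ge1$. There are a concave $L$-smooth $f$, an indicator $g$ of a box, and an initial point with $\Delta>0$ such that*
$$\min_{k<K}\|G(z_k)\|^2\ge\frac{10^{-4}L\Delta}{T_K}.$$

The upper bound also applies to adaptive restart rules, with their realized schedule. In the lower bound, the instance and its dimension depend on $K$ and on the schedule.

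Among regular gaps, the unrestarted rate is $O(1/K)$ exactly when $\delta_j=O(a_j)$. Indeed, otherwise $\omega_j\to0$. Table 1 lists the rates for power gaps. At $\gamma=1/2$, restarting with a fixed period improves the rate from $1/\log K$ to $1/K$.

| Gap $\delta_j=a_j^\gamma$ | No restart | After periods $q_1,\dots,q_t$ |
|---|---|---|
| $\gamma=1$ | $1/K$ | $1/\sum_i q_i$ |
| $1/2<\gamma<1$ | $K^{1-2\gamma}$ | $1/\sum_i q_i^{2\gamma-1}$ |
| $\gamma=1/2$ | $1/\log K$ | $1/\sum_i\log(1+q_i)$ |
| $0\le\gamma<1/2$ | $1/\log K$ | can cycle for long fixed periods |

*Table 1: Worst-case order of $\min_k\|G(z_k)\|^2/(L\Delta)$. Constants may depend on $\gamma$.*

We next turn to issue *(b)*.

**Theorem 2** (Variable convergence). *Let $\delta_j=a_j^\gamma$ with $\gamma\in[1/2,1]$, and let $\theta\in(0,1/2]$.*

1. *Suppose $\gamma+\theta>1$. If Assumption 1 holds and $F$ has KŁ exponent $\theta$, then under every schedule $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k,y_k,z_k$ converge to the same critical point.*
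2. *Suppose $\gamma+\theta\le1$. There is a problem in $\mathbb R^4$ satisfying Assumption 1, with KŁ exponent $\theta$, and an initial point for which the limit points of the unrestarted sequence $x_k$ form a circle.*

So $\gamma=1$ is the only power in this range that works for all KŁ exponents. Part 1 adds information even at $\gamma=1$. Zhou et al. bound the sum over periods of $(\sum_k\|x_{k+1}-x_k\|^2)^{1/2}$, which controls the path length when the periods are bounded. Part 1 needs no bound on the periods.

In part 2, $x_k$ spirals along the wall of a cylinder, and the lag keeps $z_k$ inside at depth of order $k^{-\gamma}$. That distance is enough to rotate a gradient of size $k^{-(1-\theta)}$ until it is almost normal to the wall. The projection then cancels almost all of it. We do not claim that this example is semi-algebraic. The next two are, so they have the KŁ property [Bolte et al., 2014].

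**Theorem 3** (Cycles). *In each case below there is a semi-algebraic problem in $\mathbb R^2$ satisfying Assumption 1 on which Algorithm 1, with fixed restart period $q$, has a periodic orbit with $G(z_k)\ne0$ for all $k$.*

1. *The gap is any regular sequence with $q\delta_q^2\ge5760$. Here one can take $g=0$.*
2. *The period $q$ is any sufficiently large multiple of $12$, and the gap is a suitable sequence with $0\le\delta_j\le C_0/q$ for $j<q$. Here $C_0$ is an absolute constant.*

Since $1/q\le a_j$ for $j<q$, part 2 shows that the guarantees of Zhou et al. fail for the window $[\beta,(1+C_0a_j)\beta]$. They fail even with $\sup_j\lambda_j/\beta$ arbitrarily close to one. Part 1 shows that the order $\sqrt{a_j}$ in Lemma 1 cannot be increased.

## 5 The Cost of Sharing the Gradient Mapping

For $\lambda_j=\beta/a_j$ without restart, we have $y_{k+1}=(1-a_k)y_k+a_kx_{k+1}$. This is the Auslender–Teboulle method with weights $2/(k+3)$.

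**Theorem 4** (Accelerated stepsizes). *Let $\lambda_j=\beta/a_j$, with no restart. If Assumption 1 holds and $\operatorname{dom}g$ has diameter $D$, then*
$$\min_{k<K}\|G(z_k)\|^2\le\frac{8L(\Delta+6LD^2)}{\ln(1+K/4)} .$$
*Conversely, let $N=\lceil\log_2(K+1)\rceil$, let $f=-\frac L2\|x\|^2$, and let $g$ be the indicator of $[0,1]^N$. Then $\Delta\le LD^2/2$, and some initial point gives $\min_{k<K}\|G(z_k)\|^2\ge L^2D^2/(4N)$.*

The AG method differs from Algorithm 1 only in using $y_{k+1}=z_k-\beta G(z_k)$. With the analogous aggressive stepsizes, its rate is $O(L^2D^2/K)$ [Ghadimi and Lan, 2016]. The difference between the methods is already visible in the plane, from a well-aligned starting point.

**Theorem 5** (Exponential separation). *Run both methods from $y_0=x_0$ without restart.*

1. *Under Assumption 1, AG with arbitrary $\delta_k\in[0,1]$ satisfies $\sum_k\|G(z_k)\|^2\le128L\Delta$.*
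2. *Let $f(x)=-\frac L2x^\top Mx$ with $M=\operatorname{diag}(1,1-\eta)$ and $0<\eta<1$. Let $g$ be the indicator of the unit disc and $x_0=(1,1)/\sqrt2$. If $\delta$ is averaging and $w_j\ge w>0$ for all $j$, then Algorithm 1 satisfies*
$$\|G(x_k)\|,\ \|G(z_k)\|\ge\frac{L\eta}5\qquad\text{for all }k\le\exp\Big(\frac w{8\eta}-\frac12\Big).$$

Part 2 covers every positive constant gap, and also the accelerated stepsizes with $w=1/3$. On this problem $\Delta=L\eta/4$. Hence AG with a constant gap in $(0,1]$ reaches $\|G(z_k)\|<L\eta/5$ within $800/\eta+1$ iterations.

## 6 Conclusion

The stepsize window of APG-restart is optimal up to a constant when the stepsizes are chosen freely within it. Regular gaps can be enlarged to order $\sqrt{a_j}$ under every schedule, at a cost that Theorem 1 determines up to constants. For power gaps, variable convergence then depends on the KŁ exponent through the threshold $\gamma+\theta=1$. We leave open whether this threshold persists for semi-algebraic objectives.

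## Appendix A: Proof of Lemma 1

Dividing $F$ by $L$, we assume $L=1$ and $\beta=1/8$ in all proofs. Put
$$e_k=x_k-z_k,\qquad u_k=e_k+\delta_jr_k,\qquad m_k=x_{k+1}-z_k=r_k+u_k,\qquad a'=a_{j+1}.$$
If $k+1$ is not a restart time, then
$$e_{k+1}=(1-a')u_k,\qquad z_{k+1}-z_k=r_k+a'u_k,\tag{4}$$
$$z_{k+1}=(1-a')\big[z_k+(1-w_j)(x_{k+1}-x_k)\big]+a'x_{k+1}.\tag{5}$$
Index one period by age. Since $e_0=0$ and $1-a_{j+1}=P_j/P_{j+1}$,
$$P_je_j=\sum_{i<j}P_i\delta_ir_i=\sum_{i<j}W_i(x_{i+1}-x_i).\tag{6}$$
Summation by parts gives $z_j=\sum_{i\le j}p_{ji}x_i$, where
$$p_{ji}=(W_i-W_{i-1})/P_j\quad(i<j),\qquad p_{jj}=1-W_{j-1}/P_j,\qquad W_{-1}=0.$$
For averaging gaps these are convex weights. The identities are linear, so (4) and (5) also hold for the $p$-averages of any scalar sequence.

**Estimates for averaging gaps.** The proximal step gives $\xi_k:=-8r_k-\nabla f(z_k)\in\partial g(x_{k+1})$. With sums over the current period, define
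$$b_k(x)=g(x)-g(x_{k+1})-\langle\xi_k,x-x_{k+1}\rangle\ge0,$$
$$B_k=\sum_ip_{ji}b_k(x_i)\ge b_k(z_k),\qquad \Psi_k=f(z_k)+\sum_ip_{ji}g(x_i)\ge F(z_k).$$
Apply (5) to the sequence $b_k(x_i)$. Its next average is at most $(1-a')B_k$. Thus the average of $g$ increases by at most $\langle\xi_k,z_{k+1}-z_k\rangle-a'B_k$. By smoothness, at a non-restart step,
$$\Psi_{k+1}-\Psi_k\le-8\langle r_k,r_k+a'u_k\rangle+\tfrac12\|r_k+a'u_k\|^2-a'B_k.\tag{7}$$
At every step, the definitions and smoothness also give
$$\big|F(x_{k+1})-\Psi_k+B_k+8\langle r_k,m_k\rangle\big|\le\tfrac12\|m_k\|^2.\tag{8}$$

Let $v=\operatorname{prox}_{\beta b_k}(z_k)=\operatorname{prox}_{\beta g}(z_k+\beta\xi_k)$. Nonexpansiveness gives $\|G(z_k)\|\le8(\|r_k\|+\|z_k-v\|)$. The subgradient inequality at $v$ gives $\|z_k-v\|^2\le b_k(z_k)/8$, which proves (3). Since $x_{k+1}$ minimizes $b_k$, we also have $\|z_k-v\|\le\|m_k\|$. Hence
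$$\|G(z_k)\|^2\le512\|r_k\|^2+128\|u_k\|^2.\tag{9}$$

**Estimates for regular gaps.** Regularity gives $\delta_j/\delta_{j+1}\le(j+4)/(j+3)$, and therefore
$$c_{j+1}(1-a_{j+1})\le c_j(1-a_{j+2}).\tag{10}$$
Let $E_k=\Psi_k+4c_j\|e_k\|^2$. Insert $2\delta_j\langle r_k,u_k\rangle\ge\|u_k\|^2-\|e_k\|^2$ into (7) to obtain
$$E_{k+1}-E_k\le-7\|r_k\|^2-a'B_k+\big[a'^2-4c_j+4c_{j+1}(1-a')^2\big]\|u_k\|^2.$$
By (10), the bracket is at most $a'(a'-4c_j)\le0$. Without restart, $V_k=E_k$ therefore satisfies (2).

If $\delta_j^2\le a_j$, we instead take $V_k=E_k+4\|e_k\|^2$. We have
$$(1-a')^2(1+2\delta_j^2)\le\frac{(j+2)^2(j+7)}{(j+4)^2(j+3)}\le1.$$
Cauchy–Schwarz then gives $\|e_{k+1}\|^2\le\|e_k\|^2+\frac12\|r_k\|^2$, which proves (2) at non-restart steps. Next, $m_k=(1+\delta_j)r_k+e_k$ implies
$$8\langle r_k,m_k\rangle=\frac{4}{1+\delta_j}\big((1+\delta_j)^2\|r_k\|^2+\|m_k\|^2-\|e_k\|^2\big)\ge4\|r_k\|^2+2\|m_k\|^2-4\|e_k\|^2.$$
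So (8) gives, at every step,
$$F(x_{k+1})\le V_k-4\|r_k\|^2-B_k.\tag{11}$$
At a restart $V_{k+1}=F(x_{k+1})$, so (2) holds there too. ∎

We also record a Hardy inequality for regular gaps. Within a period, put $\mu_j=c_j\|u_j\|$ and $\mu_{-1}=0$. By (4) and (10), $\mu_j\le(1-a_{j+1})\mu_{j-1}+a_{j+1}\|r_j\|$. Convexity gives $(j+4)\mu_j^2\le(j+2)\mu_{j-1}^2+2\|r_j\|^2$. Summing over any initial part of the period yields
$$\sum_{j<n}c_j^2\|u_j\|^2\le2\sum_{j<n}\|r_j\|^2.\tag{12}$$

## Appendix B: Proof of Theorem 1

**Upper bound.** Multiply (3) by $a_{j+1}\le1/2$ and (9) by $\min\{1,c_j^2\}$. Sum, then use (12) and (2):
$$\sum_{k<K}\omega_{j(k)}\|G(z_k)\|^2\le\sum_{k<K}\big(832\|r_k\|^2+16a_{j+1}B_k\big)\le208\Delta .$$

**Lower bound.** The algorithm acts coordinatewise on separable problems. Say that a scalar problem *covers* $k$ if $|G(z_k)|\ge1/2$, and call its initial gap $\Delta$ its *cost*. It suffices to cover all $k<K$ at total cost at most $2306T_K$.

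*Covering one iteration.* Take $f(s)=-s^2/2$ on $[0,1]$. The point $z_k$ depends continuously on $x_0$, and both $0$ and $1$ are fixed points. So some $x_0$ gives $z_k=1/2$. This covers $k$ at cost at most $1/2$.

*Covering the ages $[2n,4n)$ of a period, for $n\ge2$.* Let the period start at $Q$ and contain age $2n$. First run the algorithm with $g=0$ and $f_0'(s)=-\min\{s,\tau\}$, where $\tau>0$. From $x_0\ge0$, both $x_k$ and $z_k$ are nondecreasing. By continuity, choose $x_0\in[0,\tau]$ with $x_Q=\tau$. Then $r_k=\tau/8$ for $k\ge Q$.

Since $\sum_{i<n}P_i\ge nP_n/3$, equation (6) gives $e_{Q+n}\ge\tau n\delta_n/24$. This lag is proportional to $\tau$, so we may choose $\tau$ with $e_{Q+n}=1$. Then
$$\tau\le\frac{24}{n\delta_n},\qquad R:=x_{Q+n}\le n\tau .$$
Now let $g$ be the indicator of $[0,R]$ and $f(s)=f_0(s)-\frac12(s-R+1)_+^2$. As $R-1=z_{Q+n}\ge\tau$, this $f$ is concave and 1-smooth. The iterates up to time $Q+n$ are unchanged.

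Afterwards $x_k=R$, so the lag at age $j$ of this period is $e=P_n/P_j$. For $2n\le j<4n$ it lies in $[1/16,1/2]$, and
$$|G(z_k)|\ge\min\{1-e,8e\}\ge1/2.$$
The cost is at most $\frac12+\tau R\le\frac12+576/(n\delta_n^2)$.

*Total cost.* The cheaper of the two constructions covers the block at cost at most $\min\{n,\frac12+576/(n\delta_n^2)\}$. For $n\le j<2n$ we have $a_{j+1}\ge1/(2n)$ and $\delta_j\le\delta_n$, so
$$\sum_{j=n}^{2n-1}\omega_j\ge\frac12+\min\Big\{n,\frac1{4n\delta_n^2}\Big\}.$$
The cost is at most $2304$ times this sum. In each period, use those $n=2,4,8,\dots$ for which age $2n$ occurs before $K$. Cover the ages $j\le3$ individually, at cost at most $1/2\le2\omega_j$ each. The total is at most $2306T_K$. ∎

## Appendix C: Proof of Theorem 2, Part 1

Constants in this appendix may depend on the problem and the run. Put
$$\varepsilon_k=V_k-\lim_lV_l,\qquad R_k=\|r_k\|+\|e_k\|,\qquad \kappa=\frac1{1-\theta}\in(1,2].$$
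The hypothesis is $\gamma\kappa>1$. By (11), the $x_k$ are bounded. The formula for $p_{jj}$ then gives $\|e_k\|\le C(j+1)^{-\gamma}$.

The vector $\nabla f(x_{k+1})+\xi_k\in\partial F(x_{k+1})$ has norm at most $10R_k$. By (11) and the KŁ inequality, $F(x_{k+1})-\lim_l V_l\le CR_k^\kappa$ for large $k$. By (8) and $c_j\le1$, we have $V_k\le F(x_{k+1})+B_k+CR_k^2$. Hence, for large $k$,
$$\varepsilon_k\le B_k+CR_k^\kappa.\tag{13}$$

**Step 1: decay with age.** Fix $s\in(1,\gamma\kappa)$, so that $s<2$. From (2) and (13),
$$\varepsilon_{k+1}\le(1-a')\varepsilon_k+Ca'R_k^\kappa-4\|r_k\|^2.$$
If $\|r_k\|\le(j+1)^{-\gamma}$, the middle term is $O((j+1)^{-1-s})$. Otherwise it is at most $C(j+1)^{\gamma(2-\kappa)-1}\|r_k\|^2$, which the last term absorbs for large $j$. Thus, beyond a fixed age in any period,
$$P_{j+1}\varepsilon_{k+1}\le P_j\varepsilon_k+C(j+1)^{1-s}.$$
Summing from that age and using $\varepsilon_k\le\varepsilon_0$ gives $\varepsilon_k\le C(j(k)+1)^{-s}$ for all $k$.

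**Step 2: time spent at one level.** For small $\eta>0$, consider the interval of indices $I=\{k:\eta<\varepsilon_k\le2\eta\}$. On $I$ we have $j+1\le J:=C\eta^{-1/s}$, and
$$\sum_{k\in I}\big(4\|r_k\|^2+a_{j+1}B_k\big)\le2\eta .$$
So at most $CJ$ indices of $I$ have $B_k\ge\eta/2$. At most $J$ belong to a period that began before $I$.

Every other index of $I$ has $R_k\ge c\eta^{1-\theta}$ by (13), and $c_j\ge cJ^{\gamma-1}\ge c\eta^{1-\gamma}$. By (12), the sum of $c_j^2R_k^2$ over these indices is at most $C\eta$. Therefore
$$|I|\le C\eta^{-1/s}+C\eta^{2(\gamma+\theta)-3}\le C\eta^{-1+\epsilon}$$
for some $\epsilon>0$.

Cauchy–Schwarz now gives $\sum_{k\in I}\|r_k\|\le C\eta^{\epsilon/2}$. Sum over dyadic $\eta$, noting that $r_k=0$ once $\varepsilon_k=0$. This proves finite length, so $x_k\to x^*$.

Finally, $\|e_k\|\le\min\{C(j+1)^{-\gamma},\sum_{l\ge k-j}\|r_l\|\}\to0$. Hence $z_k,y_k\to x^*$. Since $R_k\to0$ and $\partial F$ has closed graph, $x^*$ is critical. ∎

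## Appendix D: Proof of Theorem 2, Part 2

It suffices to treat $\theta=1-\gamma$ with $\gamma\in[1/2,1)$. Write points as $(\zeta,s,v)\in\mathbb C\times\mathbb R\times\mathbb R$. Let $g$ be the indicator of $\{|\zeta|\le1,\ s\ge0,\ v\ge0\}$.

We choose large parameters $A$, $N$, $M$, in this order. The constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $A$ fixed.

**Step 1: a twisted height function.** Set
$$\sigma(\phi)=Ae^{-\theta\phi},\qquad h(\phi)=h_0e^{-\gamma\phi},\qquad h_0=\frac{2^\gamma}{(2-\gamma)^2+1}\le1,$$
and define $\phi_*$ by $\sigma(\phi_*)=1$. For $\phi\ge\phi_*$ we have $h\le\sigma/A$ and $\sigma\le1$.

Let $U$ be the tube of points $((1-\varrho)e^{\mathrm i\phi},s)$ with
$$\phi>\phi_*,\qquad |\chi|<\tfrac12,\qquad \chi:=\frac{(\varrho-h(\phi),\,s-\sigma(\phi))}{h(\phi)} .$$
For large $A$ its turns are disjoint, so $\phi$ is a smooth real coordinate on $U$. Also $U\subset\{|\zeta|<1,\ s>0\}$.

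Take an angle $\vartheta$ that is a product of fixed smooth cutoffs in $\phi-\phi_*$ and $|\chi|$. It vanishes unless $\phi\ge\phi_*+1$ and $|\chi|\le0.4$. It equals $\pi/2$ on the *core*, where $\phi\ge\phi_*+2$ and $|\chi|\le0.2$. Let $H$ be the second coordinate of $\chi$ rotated by $\vartheta$. Define $S=\sigma+hH$ on $U$, and $S=s$ elsewhere.

For fixed $\phi$, this rotation of $\chi$ is a diffeomorphism whose inverse is the opposite rotation. Hence $|\nabla_\chi H|\ge c$. The first and second derivatives of $\chi$ are $O(1/h)$. So on $U$,
$$|S-\sigma|\le h/2,\qquad c\le\|\nabla S\|\le C,\qquad\|\nabla^2S\|\le C/h.$$
On the core, $S=\sigma(\phi)-h(\phi)+\varrho$.

Let $\Phi(s)=8(s_+/A)^{1/\theta}$ for $s\le2$, continued by its tangent line for $s>2$, and put $f_1=\Phi(S)$. We have $\Phi''\le C/A$, and $\Phi'(S)\asymp h/A$ on $U$. Moreover $f_1=0$ for $s\le0$, and $\nabla f_1\to0$ uniformly as $s\downarrow0$. Thus $f_1$ is $(C/A)$-smooth on $\mathbb C\times\mathbb R$.

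**Step 2: an approximate orbit.** Prescribe $\hat x_k=(e^{\mathrm i\phi_k},\sigma(\phi_k))$ with $\phi_k=\ln(k+1)$. Define $\hat r_k$ as in Algorithm 1 and $\hat z_k$ by (6). Since $W_l\sim2^\gamma l^{2-\gamma}$, the $\zeta$-component of $\hat x_k-\hat z_k$ is
$$\Big(\frac{2^\gamma\mathrm i}{2-\gamma+\mathrm i}+o(1)\Big)k^{-\gamma}e^{\mathrm i\phi_k}.$$
The leading coefficient has real part $h_0$. The $s$-component is $O(A/k)=o(k^{-\gamma})$. So for large $k$, the point $\hat z_k$ lies in the core, with $\chi\to0$ and angle $\psi_k=\phi_k+O(k^{-\gamma})$. By (4), $\psi_{k+1}-\psi_k\sim1/k$.

Let $\nu_k=\Phi'(S(\hat z_k))\ge0$, so that $\nu_k\sim8k^{-\gamma}/(\theta A)$. On the core,
$$\nabla f_1(\hat z_k)=\Big(\nu_ke^{\mathrm i\psi_k}\Big[-1+\mathrm i\,\frac{\sigma'(\psi_k)-h'(\psi_k)}{1-\varrho}\Big],\,0\Big).$$
The projected step takes $\hat x_k$ exactly to $\hat x_{k+1}$ if the gradient equals
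$$\pi_k:=-8\hat r_k-\nu_k(e^{\mathrm i\phi_{k+1}},0).$$
Now $\nu_k\sigma'(\psi_k)\sim-8/k$ and $\hat r_k=(\mathrm ie^{\mathrm i\phi_k},0)/k+o(1/k)$. Both $\nu_kh'(\psi_k)$ and $\nu_k(\psi_k-\phi_{k+1})$ are $O(k^{-2\gamma}/A)$. Since $2\gamma\ge1$, the error $\epsilon_k=\pi_k-\nabla f_1(\hat z_k)$ satisfies
$$\|\epsilon_k\|\le\frac C{Ak}\qquad(k\ge N)$$
for large $N$. Enlarge $N$ so that the balls of radius $1/(4k)$ about $\hat z_k$, $k\ge N$, are disjoint and lie in the core.

**Step 3: an exact orbit.** In the last coordinate, use the objective $Mv$ and start from $v_0=M\sum_{k<N}\lambda_k$. Then $v_k=0$ for $k\ge N$. Appending this run to the prescribed points defines $x_k,z_k\in\mathbb R^4$.

By (4), the last coordinate of $z_k$ is nonincreasing, and it drops by at least $M/8$ at each step $k<N$. It is also nonnegative. Take radii $\rho_k=M/24$ for $k<N$ and $\rho_k=1/(4k)$ for $k\ge N$. For large $M$ the balls $B(z_k,\rho_k)$ are disjoint, and those with $k<N$ lie in $\{v>0\}$.

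Fix a smooth cutoff $\Lambda$ supported in the open unit ball and equal to one near the origin. Define
$$f(x)=f_1(\zeta,s)+Mv+\sum_k\langle(\epsilon_k,0),x-z_k\rangle\,\Lambda\big((x-z_k)/\rho_k\big).$$
The $k$th correction has value $O(\|\epsilon_k\|\rho_k)$, gradient $O(\|\epsilon_k\|)$ and Hessian $O(\|\epsilon_k\|/\rho_k)$. The $\epsilon_k$ do not depend on $M$. So $f$ is 1-smooth when $A$, and then $M$, are large. Also $F$ has compact sublevel sets.

We have $\nabla f(z_k)=(\pi_k,M)$ for every $k$. By induction, Algorithm 1 generates $x_k$. Its limit points form the circle $\{|\zeta|=1,\ s=v=0\}$.

**Step 4: the KŁ inequality.** Consider a feasible point.

- If $v>0$, the last component of every subgradient is at least $M/2$, for large $M$.
- If $v=0$, $s>0$ and $(\zeta,s)\notin U$, then $F=\Phi(s)$. Every subgradient has $s$-component $\Phi'(s)$.
- If $v=0$ and $(\zeta,s)\in U$, the constraints on $\zeta$ and $s$ are inactive, and only corrections with $k\ge N$ occur. On the $k$th ball, $f_1\asymp1/k$ and $\|\nabla f_1\|\asymp k^{-\gamma}/A$. The correction changes these by $O(k^{-2})$ and $O(k^{-1})$. For large $N$, therefore, $F\asymp\Phi(S)$ and every subgradient has norm at least $c\Phi'(S)$.

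All critical points thus have $s=v=0$, so $F^*=0$. On $[0,2]$, $\Phi'$ is a positive multiple of $\Phi^{1-\theta}$. Hence $\operatorname{dist}(0,\partial F)\ge c_A\min\{1,F^{1-\theta}\}$ on $\operatorname{dom}g$ for some $c_A>0$. This gives KŁ exponent $\theta$. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** Suppose the gradient is $-8d$ throughout a period, for a unit vector $d$. Then $r_j=d$, and $x$ advances by $R=\sum_{j<q}(1+\delta_j)\le2q$. By (6), the query points lie on an initial segment of this path that ends at least $2\eta$ short of its endpoint, where $\eta=q\delta_q/6\le R/2$.

Arrange four such paths around a square. Their query segments $S_1,\dots,S_4$ are at mutual distance at least $2\eta$. Let $\ell_i$ be the affine function that has the required gradient and vanishes at the midpoint of $S_i$. Put
$$f=\sum_{i=1}^4\ell_i\cdot\big(1-\operatorname{dist}^2(\cdot,S_i)/\eta^2\big)_+^2 .$$
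Each cutoff has gradient at most $2/\eta$ and is $(8/\eta^2)$-smooth. On its support, $|\ell_i|\le8R$. The supports have disjoint interiors, so the smoothness constant of $f$ is at most
$$\frac{64R}{\eta^2}+\frac{32}\eta\le\frac{80R}{\eta^2}\le\frac{5760}{q\delta_q^2}\le1 .$$
Add half the squared distance to a disc containing the supports. The result is coercive, semi-algebraic and 1-smooth. Starting at a vertex, the algorithm circles the square with $\|\nabla f(z_k)\|=8$.

**Part 2.** Let $\Gamma(t)=(\sin2\pi t,\eta\cos2\pi t)$ and $I=[\frac16,\frac14)\cup[\frac23,\frac34)$. Define
$$Y(t)=\int_0^t\mathbf 1_I\,\Gamma',\qquad J=\int_0^1t^{-2}\langle Y,\Gamma'\rangle\,dt .$$
By central symmetry, $Y$ vanishes outside $[\frac16,\frac34]$.

We claim that $J<0$ for small $\eta$. At $\eta=0$, put $\ell=1-\sqrt3/2$. The interval $[\frac16,\frac14]$ contributes at most $18\ell^2$. The interval $[\frac14,\frac12]$ contributes at most $-4\ell$, and the rest is nonpositive. As $18\ell^2<4\ell$, the claim follows by continuity. Fix such an $\eta\in(0,1)$.

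Fix $A_0$ with $-A_0J>17\int_0^1\|\Gamma'\|^2$. For $A\in[0,A_0]$, prescribe
$$x_j=\Gamma(j/q),\qquad w_j=Aq\,\mathbf 1_I(j/q)/P_j .$$
For large $q$ this gives $0\le\delta_j\le72A_0/q$. By (6), $e_j=AqY(j/q)/P_j$. The lag vanishes near both ends of the period, so all sequences extend periodically, consistently with the restarts.

Set $\pi_j=-8r_j-\frac12(x_{j+1}-z_j)$. Uniformly in $A$ and $j$, with $t=j/q$,
$$q\pi_j=-\tfrac{17}2\Gamma'(t)-\tfrac A2t^{-2}Y(t)+O(1/q),\qquad q(z_{j+1}-z_j)=\Gamma'(t)+O(1/q).\tag{14}$$
Consequently
$$q\sum_{j<q}\langle\pi_j,z_{j+1}-z_j\rangle\to-\tfrac{17}2\int_0^1\|\Gamma'\|^2-\tfrac A2J .$$
The limit has opposite signs at $A=0$ and $A=A_0$. For large $q$, choose $A$ so that the sum is exactly zero. The numbers $F_j=\sum_{i<j}\langle\pi_i,z_{i+1}-z_i\rangle$ are then periodic.

If $i,j$ have cyclic distance $n$, then (14) gives $\|z_i-z_j\|\ge cn/q$ and $\|\pi_i-\pi_j\|\le Cn/q^2$. Summing along the shorter arc gives
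$$|F_i-F_j-\langle\pi_j,z_i-z_j\rangle|\le Cn^2/q^3.$$
Put $s_i=\pi_i+z_i/2$ and define the 1-strongly convex function
$$\varphi(s)=\max_i\big\{\langle s,z_i\rangle-F_i-\tfrac14\|z_i\|^2+\tfrac12\|s-s_i\|^2\big\}.$$
At $s=s_j$, term $j$ exceeds term $i\ne j$ by $(\frac18+O(1/q))\|z_i-z_j\|^2>0$. Thus $\nabla\varphi(s_j)=z_j$, and the conjugate satisfies $\nabla\varphi^*(z_j)=s_j$.

Let $f=\varphi^*-\frac12\|\cdot\|^2$, which is semi-algebraic and 1-smooth. Let $g$ be $\frac14\|\cdot\|^2$ plus the indicator of the disc of radius 3. Then
$$-8r_j-\nabla f(z_j)=x_{j+1}/2\in\partial g(x_{j+1}),$$
so the prescribed cycle is an orbit.

It remains to check that $\nabla F(z_j)=\pi_j\ne0$. After cancelling opposite tangents, $Y(t)$ is the integral of $\Gamma'$ over a subset of $(t-\frac12,t)$. Those tangents lie strictly on one side of the line $\mathbb R\Gamma'(t)$. So the leading term of $q\pi_j$ in (14) never vanishes. By compactness it is bounded away from zero, uniformly in $t$ and $A$. ∎

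## Appendix F: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Here $W_j=(j+1)(j+2)$, so the gap is averaging, and (3) and (7) apply. Inequality (7) implies
$$\Psi_{k+1}-\Psi_k\le-4\|r_k\|^2+4a_{k+1}^2\|u_k\|^2-a_{k+1}B_k.$$
We have $\|u_k\|=\|x_{k+1}-y_{k+1}\|\le D$ and $\sum_ka_{k+1}^2\le4/3$. Summing and using (3) gives
$$\sum_{k<K}a_{k+1}\|G(z_k)\|^2\le16(\Delta+6D^2).$$
The upper bound follows from $\sum_{k<K}a_{k+1}\ge2\ln(1+K/4)$.

For the lower bound, assign one coordinate to each $n=2^l-1$, $0\le l<N$. As in Appendix B, initialize it so that $z_n=1/2$. In this coordinate, $z_k$ is nondecreasing and $y_k\le z_k\le x_k\le1$. Both $1-y_{k+1}$ and $1-z_k$ are at least $(1-a_k)(1-y_k)$. Hence, for $n\le k\le2n$,
$$1-z_k\ge\frac12\prod_{i=n}^k(1-a_i)=\frac{(n+1)(n+2)}{2(k+2)(k+3)}\ge\frac18 .$$
This coordinate of $G(z_k)$ therefore has magnitude $\min\{z_k,8(1-z_k)\}\ge1/2$. The intervals $[n,2n]$ cover all $k<K$, and $D^2=N$. ∎

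**Proof of Theorem 5, part 1.** For AG, write $r_k=y_{k+1}-z_k=-G(z_k)/8$, $v_k=x_k-y_k$ and $\nu_k=a_k\|v_k\|$. Now $\xi=-8r_k-\nabla f(z_k)$ lies in $\partial g(y_{k+1})$, so $y_{k+1}=\operatorname{prox}_{\lambda_kg}(y_{k+1}+\lambda_k\xi)$. Nonexpansiveness gives $\|v_{k+1}\|\le\|(1-a_k)v_k+\delta_kr_k\|$. Hence
$$\nu_{k+1}\le\frac{k+1}{k+4}\nu_k+\frac3{k+4}\cdot\frac23\|r_k\| .$$
By convexity, $(k+4)\nu_{k+1}^2\le(k+1)\nu_k^2+\frac43\|r_k\|^2$. Since $\nu_0=0$, summing gives $\sum_{k<K}\nu_k^2\le\frac23\sum_{k<K}\|r_k\|^2$.

Smoothness at $z_k$ and the subgradient inequality give
$$F(y_{k+1})-F(y_k)\le-8\langle r_k,r_k+a_kv_k\rangle+\tfrac12\|r_k\|^2+\tfrac12\nu_k^2\le-\tfrac72\|r_k\|^2+\tfrac92\nu_k^2 .$$
Therefore $\sum_k\|r_k\|^2\le2\Delta$, as claimed.

**Proof of Theorem 5, part 2.** Measure angles from $x_0$ toward $(1,0)$. Let $\phi_k$ and $\psi_k$ be the angles of $x_k$ and $z_k$. The matrix $M$ acts on angles by an increasing map $T:[0,\pi/4]\to[0,\pi/4]$. It satisfies $0\le\sin(T(\psi)-\psi)\le\eta$, because $\|Mz-z\|\le\eta\|z\|$.

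We show by induction that all $x_i$ are unit vectors and $0=\phi_0\le\dots\le\phi_k\le T(\psi_k)$. Averaging gives $0\le\psi_k\le\phi_k$. The vector $x_k+\lambda_kMz_k$ has norm at least one, so $x_{k+1}$ is its normalization. Thus $\phi_k\le\phi_{k+1}\le T(\psi_k)$.

Consider the linear functional $h(x)=\|x\|\sin(\operatorname{angle}(x)-\psi_k)$. We have $h(z_k)=0\le h(x_k)\le h(x_{k+1})\le\eta$. By (5), $h(z_{k+1})\ge0$. So $\psi_{k+1}\ge\psi_k$, which completes the induction.

Next, $\sum_ip_{ki}(h(x_{k+1})-h(x_i))\le\eta$, and sine has slope at least $1/\sqrt2$ on $[-\pi/4,\pi/4]$. Hence $\phi_{k+1}-\sum_ip_{ki}\phi_i\le\sqrt2\eta$. Define
$$\tilde e_k=\phi_k-\sum_ip_{ki}\phi_i,\qquad \tilde u_k=\tilde e_k+w_k(\phi_{k+1}-\phi_k)\le\sqrt2\eta .$$
The scalar form of (4) is $\tilde e_{k+1}=(1-a_{k+1})\tilde u_k$. For $K\ge1$ it gives
$$w\phi_K\le\sum_{k<K}(\tilde u_k-\tilde e_k)=\tilde u_{K-1}+\sum_{k<K-1}a_{k+1}\tilde u_k\le\sqrt2\eta(1+2\ln K).$$
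In the stated range of $k$, therefore, $\phi_k\le\sqrt2/4<\pi/8$.

So $x_k$ and $z_k$ are points $x=(s,t)$ with $s\ge t\ge\sin(\pi/8)$. The projected gradient step from $x$ lies on the line spanned by $x+Mx/8$. The distance from $x$ to this line is at least $\eta st/(9\|x\|)$. Thus
$$\|G(x)\|\ge\frac{8\eta\sin(\pi/8)}{9\sqrt2}>\frac\eta5 .\qquad∎$$
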